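# PARD: Pool-Assisted Reference Denoising and the Optimal Gain Retention of Data Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient-based data selection ranks training examples against a reference gradient estimated from a small validation set. For Gaussian training updates in dimension $r$, this rule needs order $r$ validation examples to keep a constant fraction of the oracle's gain. We determine the best fraction that *any* selector can guarantee on non-Gaussian pools, as a function of the distribution of true influence scores. For sub-exponential pools with concentrated quadratic forms, **only the Gaussian convolution factor of that distribution is attenuated**. If there is no such factor, $r^{1/2+\eta}$ validation examples recover the full oracle gain for any fixed $\eta>0$, while the standard rule recovers none of it from $o(r)$ examples. The exponent $1/2$ is sharp. The proof rests on a central limit theorem that holds for every prior on the target gradient. We also give **PARD**, a linear-time algorithm that attains the optimum when the validation size exceeds $r^{3/4}$ and the pool is polynomially large.

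## 1 INTRODUCTION

Targeted fine-tuning often begins by selecting a small subset of a large training pool. Gradient-based methods score each candidate by its alignment with the mean gradient of a few in-domain validation examples (Pruthi et al., 2020; Xia et al., 2024). Since such examples are scarce, the reference direction is noisy.

The SUADS paper (Anonymous, 2026) measures the damage by the *relative gain retention* $\rho$, the fraction of the oracle's advantage over random selection that survives. With Gaussian training updates and $M$ validation gradients of mean $\mu$ and variance $\sigma^2$ in each of $r$ directions, it shows that the standard top-$K$ rule has

$$\rho\approx\Big(1+\frac{(r-1)\sigma^2}{M\|\mu\|^2}\Big)^{-1/2}.\tag{1}$$

This suggests a statistical bottleneck: validation size must grow in proportion to dimension. However, (1) describes one rule on one pool distribution. We ask **how much of this loss is unavoidable**.

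The answer depends on the distribution $F$ of the true influence scores. Write $F$ as the law of a sum of two independent variables, one of them a Gaussian with the largest possible variance. The other summand can be learned from about $\sqrt r$ validation examples, because the training pool can be used to denoise the reference. The Gaussian summand is subject to (1), and in the worst case no selector does better. We assume no sparsity, low rank, cluster structure or independence of coordinates.

Our contributions are as follows.

- We find the exact minimax retention for every sub-exponential score distribution, with (1) as the Gaussian case (Theorem 1). A companion result covers all sub-exponential pools and anisotropic noise (Theorem 2).
- We show that the exponent $1/2$ cannot be lowered (Theorem 3).
- We prove that above this threshold the posterior of a candidate's score is asymptotically Gaussian, for every prior (Theorem 4).
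- We give a linear-time algorithm that is optimal above $r^{3/4}$, including the whole proportional regime of (1) (Theorem 5).

## 2 PRELIMINARIES

### 2.1 Setting and Related Work on Gradient-Based Data Selection

A selector sees training updates $x_1,\dots,x_N\in\mathbb R^r$ and $M$ validation gradients, and returns a set $S$ of $K$ indices. Let $\mu$ be the population validation gradient and $\hat\mu$ its sample mean. To first order, training on $S$ lowers the population loss by $\sum_{i\in S}\langle x_i,\mu\rangle$. The *standard rule* takes the $K$ largest values of $\langle x_i,\hat\mu\rangle$.

The closest work is Anonymous (2026), which proves (1) and extends it to cosine scores, anisotropic Gaussians and clustered references. Fan et al. (2026) also compute selection gains under a Gaussian candidate model. Nayak et al. (2026) give generalization bounds for targeted selection. Inane et al. (2026) prove worst-case lower bounds on the validation size needed to match the best subset after training.

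### 2.2 Other Related Work

Non-Gaussian component analysis recovers a subspace whose complement is assumed to be independent Gaussian noise (Blanchard et al., 2006; Tan & Vershynin, 2018; Goyal & Shetty, 2019). Our pools need not have such a subspace. Our algorithm uses the Stein-identity vector from that literature and from FastICA (Hyvärinen, 1999). Unlabeled data are known to help in mixture models (Frei et al., 2022; Azar & Nadler, 2024), and products of independent samples can estimate scalar functionals from sublinear data (Kong & Valiant, 2018).

Classical results on Gaussian projections take the projection direction to be uniform or Gaussian (Diaconis & Freedman, 1984; Reeves, 2017). In Theorem 4, neither vector has a prescribed law. Its proof uses stochastic localization at a random time (Eldan, 2020; El Alaoui & Montanari, 2022). It also uses the theorem of Marcinkiewicz (1939) as a route to normality, an idea found in Janson (1988).

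## 3 ANALYSIS OF OPTIMAL GAIN RETENTION

### 3.1 Main Results

**Problem setup.** The $x_i$ are i.i.d. copies of $X\sim P$, independent of the validation data. We write $X_w=\langle X,w\rangle$. The letters $Z,Z',Z_i$ denote standard normals independent of everything else.

**Assumption 1 (Sub-exponential pool, Gaussian validation noise).** *For a constant $b\ge1$,*

$$\mathbb EX=0,\qquad \mathbb EXX^\top=I,\qquad \|X_w\|_{L^p}\le bp\|w\|\quad(p\ge1,\ w\in\mathbb R^r).$$

*The validation gradients are i.i.d. Gaussian, and $\hat\mu\sim\mathcal N(\mu,\Gamma)$ with $\|\mu\|\le1$. The selector knows $b$ and $\Gamma$, but not $P$.*

**Remark.** A pool with known mean and covariance is put in this form by centering and whitening it, and transforming $\mu$ and $\Gamma$ accordingly. The setting of (1) is $\Gamma=I/t$ with $t=M/\sigma^2$.

We let $r\to\infty$ with $N/r\to\infty$ and $K/N\to\alpha\in(0,1)$, and suppose that the law of $X_\mu$ converges weakly to a *score law* $F\ne\delta_0$. Thus $F$ is centered and sub-exponential, with variance in $(0,1]$.

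**Definition 1 (Gain and retention).** The *gain* of a selector is $\mathbb E\,K^{-1}\sum_{i\in S}\langle x_i,\mu\rangle$. Its *retention* $\rho$ is its gain divided by that of the oracle that knows $\mu$.

Random selection has gain zero, so this is the first-order retention of Anonymous (2026), averaged over validation sets. The oracle's gain tends to $G(F)$, the mean of the top $\alpha$-fraction of $F$. For a random variable $V$, or its law,

$$G(V)=\min_c\Big\{c+\tfrac1\alpha\mathbb E(V-c)_+\Big\}=\max\Big\{\tfrac1\alpha\mathbb E[V\varphi]:0\le\varphi\le1,\ \mathbb E\varphi=\alpha\Big\}.\tag{2}$$

**Definition 2 (Gaussian factor).** If $F=F'*\mathcal N(0,q)$ for a probability law $F'$, write $F'=F\ominus q$. Let $q_F$ be the largest such $q\ge0$.

Characteristic functions show that $F\ominus q$ is unique, and tightness shows that the maximum is attained. We also use a known bound $L$ such that

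$$\operatorname{Var}(X^\top BX)\le L\|B\|_F^2\quad\text{for all matrices }B.\tag{3}$$

Under Assumption 1 one can always take $L=O(r)$. Independent coordinates or a bounded Poincaré constant give $L=O(1)$. The outer-product pool of Theorem 3 has $L=O(\sqrt r)$.

**Theorem 1 (Optimal Gain Retention).** *Let $\Gamma=I/t$, where $t\ge r^{1/2+\eta}$ for a fixed $\eta>0$ and $t/r\to\theta\in[0,\infty)$. Define*

$$\rho^\star(F,\theta)=\frac{G(F\ominus q^\star)}{G(F)},\qquad q^\star=\frac{q_F}{1+\theta q_F}.\tag{4}$$

*(a) Let $L=o(t)$ and $\varepsilon>0$. There is a selector, not depending on $P$, $\mu$ or $F$, such that every sequence of instances satisfying Assumption 1 and (3) has*

$$\liminf\rho\ge\rho^\star(F,\theta)-\varepsilon/G(F).$$

*If $\theta=0$, the standard rule has $\rho\to0$ on every such sequence.*

*(b) For every score law $F$ there are pools with $b,L=O(1)$ on which every selector, even one that knows $P$, has $\limsup\rho\le\rho^\star(F,\theta)$ for some targets with score law $F$.*

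*Proof Sketch.* From a vanishing fraction of the data we construct a vector $a$ whose residual score $X_{\mu-a}$ is nearly Gaussian and independent of $X_a$. The residual is then a Gaussian factor of $F$, so $\|\mu-a\|^2\le q_F+o(1)$. Linear shrinkage with the remaining validation data reduces the unexplained variance to at most $q^\star$. For (b), we hide the Gaussian factor in a uniformly random direction. Full proofs are in Appendices A.3 to A.5. □

**Implications.** If $F$ is Gaussian, (4) equals the limit of (1). Thus no processing of the validation gradients improves on (1) in the worst case over Gaussian instances. At the other extreme, $\rho^\star=1$ whenever $q_F=0$. This includes Laplace scores and all scores that are bounded on one side.

For an intermediate case, let $\alpha=0.05$, and suppose scores are Gaussian except that 5% of examples are shifted up by four standard deviations. At $\theta=0$, (4) gives $\rho^\star\approx0.98$, while the standard rule retains nothing.

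Without (3), the variance of the Gaussian part may depend on the example. Define

$$\rho^\circ(F)=\inf\big\{G(A)/G(F):\ A+RZ\sim F,\ R\ge0,\ Z\text{ independent of }(A,R)\big\}.$$

**Theorem 2 (General Pools and Anisotropic Noise).** *(a) Let $\|\Gamma\|_F\le r^{-\eta}$ and $\varepsilon>0$. There is a selector with $\liminf\rho\ge\rho^\circ(F)-\varepsilon/G(F)$ on every sequence satisfying Assumption 1.*

*(b) Let $\Gamma=I/t$ with $t=o(r)$. For every decomposition $A+RZ\sim F$ there are pools satisfying Assumption 1 on which every selector has $\limsup\rho\le G(A)/G(F)$ for some targets with score law $F$.*

**Remark.** Accuracy of $\hat\mu$ requires a small *trace* of $\Gamma$. Theorem 2 requires only a small *Frobenius norm*. If $F$ is bounded on one side, then $R=0$ and $\rho^\circ(F)=1$.

**Theorem 3 (The Exponent 1/2 Is Sharp).** *Identify $\mathbb R^r$ with the symmetric $d\times d$ matrices. Let $X=(gg^\top-I)/\sqrt2$ with $g\sim\mathcal N(0,I_d)$, and consider targets $\mu=uu^\top$ with $\|u\|=1$. Then $b=1$, $L=O(\sqrt r)$ and $\rho^\star=\rho^\circ=1$. Yet if $\Gamma=I/t$ and $t\le\sqrt r/5$, every selector has $\limsup\rho\le0$ for some such targets.*

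Theorem 1 applies to the class $L=O(\sqrt r)$ for every $\eta>0$. Its exponent is therefore optimal over that class, as is the exponent in Theorem 2.

### 3.2 Gaussian Posteriors

The vector $a$ comes from a Bayesian statement. Give the target $U$ an arbitrary prior on the unit ball, independent of $X$. Reveal the validation data gradually through

$$Y_\lambda=\lambda U+\Gamma^{1/2}\mathsf B_\lambda,$$

where $\mathsf B$ is a standard Brownian motion, so that $Y_1$ plays the role of $\hat\mu$. Choose $\lambda$ uniformly in $[0,1]$, independently. Let $\mathcal F$ be generated by $\lambda$ and the path up to time $\lambda$, and let $m$ and $\Sigma$ be the mean and covariance of $U$ given $\mathcal F$.

**Theorem 4 (Scores Have Gaussian Posteriors).** *Let $P$ satisfy Assumption 1, and let $\Gamma\succeq r^{-2}I$ and $\|\Gamma\|_F\le r^{-\eta}$. For each integer $j\ge0$,*

$$\mathbb E\big[X_{U-m}^j\mid\mathcal F,X\big]-(X^\top\Sigma X)^{j/2}\,\mathbb EZ^j\longrightarrow0\quad\text{in }L^2,$$

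*uniformly over $P$, $\Gamma$ and the prior.*

*Proof Sketch.* A little extra data barely changes the posterior of $X_U$. Averaging its cumulant generating function over that extra data is a Gaussian smoothing. The high-degree Hermite terms of the result are negligible because two independent candidates are nearly orthogonal. The cumulant generating function is therefore nearly a polynomial, and only Gaussians have polynomial ones. See Appendix A.2. □

**Remark.** Unlike in a Bernstein–von Mises theorem, the posterior of $U$ need not concentrate. Its total variance can stay near one.

## 4 PARD

The selectors of Theorems 1 and 2 come from a minimax argument and are not efficient. **P**ool-**A**ssisted **R**eference **D**enoising constructs $a$ directly. It has a degree $k$, a number of rounds $T$ and a step size $\gamma$.

**Denoising.** Start from $a=0$. Each round takes a fresh block of the pool, with empirical average $\hat{\mathbb E}$, and $k+1$ fresh validation batches of equal size. Let $e_0,\dots,e_k$ be the batch means minus $a$. For $i,j\ge0$ with $i+j\le k$, compute

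$$\hat z_{ij}=\hat{\mathbb E}\Big[XX_a^i\prod_{l=1}^jX_{e_l}\Big]-\sum_{l=1}^j\hat{\mathbb E}\Big[X_a^i\prod_{1\le l'\le j,\ l'\ne l}X_{e_{l'}}\Big]e_l.\tag{5}$$

Replace $a$ by the projection of $a+\gamma\sum_{i,j}\langle\hat z_{ij},e_0\rangle\hat z_{ij}$ onto the unit ball. Return the starting vector of a uniformly random round. The second term of (5) cancels the leading validation noise in the first, so $\hat z_{ij}$ is accurate even when each $e_l$ is mostly noise.

**Shrinkage.** Let $y\sim\mathcal N(\mu,I/t')$ be the mean of the unused validation gradients. Let $\hat q$ be $\|y-a\|^2-r/t'$ clipped to $[0,4]$, and set

$$h=a+\frac{\hat q}{\hat q+r/t'}(y-a).\tag{6}$$

**Selection.** Among the unused candidates, take the $K$ largest values of

$$\langle x_i,h\rangle+\zeta Z_i,\qquad\zeta=\alpha\varepsilon/3.\tag{7}$$

The small perturbation breaks near-ties at random.

**Theorem 5 (Linear-Time Optimal Selection).** *In the setting of Theorem 1(a), suppose $M\to\infty$ and $t/r^{3/4}\to\infty$. There are $k,T,\gamma$, depending only on $F,b,\alpha,\theta,\varepsilon$, with the following property. If $N/[r(1+r/t)^k]\to\infty$, then PARD, denoising with a suitable vanishing fraction of the data, has*

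$$\liminf\rho\ge\rho^\star(F,\theta)-\varepsilon/G(F)$$

*and uses $O((N+M)r)$ arithmetic operations.*

For $\theta>0$, the pool condition is just $N/r\to\infty$. The proof is in Appendix A.6.

## 5 CONCLUSION

We determined the optimal first-order retention of data selection from a finite validation set. The proportional law (1) is unavoidable for the Gaussian part of the influence scores. The remaining part can be learned from roughly the square root of that many examples, by using the training pool to denoise the reference.

## REFERENCES

Anonymous. SUADS: Sampling-uncertainty-aware data selection for large language models. Submission to ICLR 2027, 2026.

E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335, 2024.

G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *JMLR*, 2006.

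P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 1984.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

S. Fan, A. Abdollahpoorrostam, and M. Jaggi. OptiSelect: How does the optimizer shape data curriculum? arXiv:2610.03432, 2026.

S. Frei, D. Zou, Z. Chen, and Q. Gu. Self-training converts weak learners to strong learners in mixture models. *AISTATS*, 2022.

N. Goyal and A. Shetty. Non-Gaussian component analysis using entropy methods. *STOC*, 2019.

A. Hyvärinen. Fast and robust fixed-point algorithms for independent component analysis. *IEEE Transactions on Neural Networks*, 1999.

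A. M. Inane, M. Haghifam, G. K. Dziugaite, and I. Mitliagkas. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

S. Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Annals of Probability*, 1988.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 1939.

N. V. Nayak, P. Rodriguez-Diaz, N. Hulkund, S. Beery, and D. Alvarez-Melis. A critical look at targeted instruction selection. arXiv:2602.14696, 2026.

A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*, 2018.

G. Pruthi, F. Liu, S. Kale, and M. Sundararajan. Estimating training data influence by tracing gradient descent. *NeurIPS*, 2020.

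G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252, 2017.

Y. S. Tan and R. Vershynin. Polynomial time and sample complexity for non-Gaussian component analysis: Spectral methods. *COLT*, 2018.

M. Xia, S. Malladi, S. Gururangan, S. Arora, and D. Chen. LESS: Selecting influential data for targeted instruction tuning. *ICML*, 2024.

## A PROOFS

### A.1 Setup and Notation

Constants $C$ depend only on $b$ and on fixed integers such as degrees and $T$. The symbol $\mathbb E_X$ averages over $X$ alone, and $X'$ is an independent copy of $X$. Put $s_0=1/(4eb)$.

**Lemma 1.** *(i) For $\|w\|\le1$, $\mathbb Ee^{2s_0|X_w|}\le2$. Also, (3) holds with $L=Cr$.*

*(ii) Let $\xi_1,\dots,\xi_j$ be independent and centered with covariance $\Gamma_*$, and let $\psi\in L^2(P)$. Then*

$$\mathbb E\Big(\mathbb E_X\Big[\psi\prod_lX_{\xi_l}\Big]\Big)^2\le C\|\psi\|_2^2\|\Gamma_*\|_F^j,\qquad \mathbb E\Big\|\mathbb E_X\Big[X\psi\prod_lX_{\xi_l}\Big]\Big\|^2\le C\|\psi\|_2^2\sqrt r\,\|\Gamma_*\|_F^j.$$

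*Proof.* For (i), expand the exponential and use $p^p/p!\le e^p$. For the second claim we may take $B$ symmetric. Diagonalizing it gives $\|X^\top BX\|_{L^2}\le16b^2\sqrt r\|B\|_F$.

For (ii), the left sides equal $\mathbb E[\psi(X)\psi(X')(X^\top\Gamma_*X')^j]$ and the same expectation with an extra factor $\langle X,X'\rangle$. For $p\ge2$, conditioning on $X'$ and applying Minkowski's inequality gives $\|X^\top BX'\|_{L^p}\le b^2p^2\|B\|_F$. Hölder's inequality completes the proof. □

**Residual laws.** Let $\operatorname{dist}$ be the bounded-Lipschitz metric on laws on $\mathbb R^2$. Let $\mathcal Q$ be the set of laws of pairs $(A,W)$ with $\|A\|_{L^p}\le bp$ and $\|W\|_{L^p}\le2bp$ for all $p\ge1$. For $a,\mu$ in the unit ball it contains

$$Q_P(a,\mu)=\operatorname{Law}_{X\sim P}(X_a,X_{\mu-a}).$$

The set $\mathcal Q$ is compact, and mixed moments are continuous on it. Its members have exponential moments, so they are determined by their moments. The method of moments and compactness give:

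**(M)** For each $\delta>0$ there are $k$ and $\delta'>0$ such that, for all $Q\in\mathcal Q$, any law whose mixed moments of order at most $k$ are within $\delta'$ of those of $Q$ is within distance $\delta$ of $Q$.

Let $\mathcal G$ be the set of laws of $(A,RZ)$ with $R\ge0$ and $Z$ independent of $(A,R)$. Let $\mathcal G_0$ be the subset with $R$ constant. Both sets are closed, since tightness of $RZ$ implies tightness of $R$.

**Tail means.** By (2), $G$ is $1/\alpha$-Lipschitz in $L^1$ and does not decrease when independent centered noise is added. It is also continuous in $\alpha$. The empirical law of the true scores converges to $F$ in expected Wasserstein-1 distance, so the oracle's gain tends to $G(F)$. For any reals $V_1,\dots,V_N,c$ and any $|S|=K$,

$$\frac1K\sum_{i\in S}V_i\le c+\frac1K\sum_{i=1}^N(V_i-c)_+,\qquad\Big(\frac1K\sum_{i\in S}V_i\Big)^2\le\frac1K\sum_{i=1}^NV_i^2.\tag{8}$$

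### A.2 Proof of Theorem 4

We use Marcinkiewicz's theorem: *if a characteristic function is the exponential of a polynomial, then its law is Gaussian or a point mass.*

**Step 1: stability.** Let $\tau=1/\log r$, and let $\mathcal F_+$ be generated by $\lambda$ and the path up to time $\lambda+\tau$. For $f=f(X,U)\in L^2$, let $J(s)$ be the second moment of $\mathbb E[f\mid X,(Y_{s'})_{s'\le s}]$. It is nondecreasing and lies in $[0,\mathbb Ef^2]$. Orthogonality of martingale increments gives

$$\mathbb E\big(\mathbb E[f\mid\mathcal F_+,X]-\mathbb E[f\mid\mathcal F,X]\big)^2=\int_0^1\big(J(s+\tau)-J(s)\big)\,ds\le\tau\,\mathbb Ef^2.\tag{9}$$

For $|s|\le s_0$, let $\Lambda(s)=\log\mathbb E[e^{sX_U}\mid\mathcal F,X]$, and define $\Lambda_+$ likewise from $\mathcal F_+$. By Jensen's inequality and Lemma 1(i), $e^{-\Lambda(s)}$ and $e^{-\Lambda_+(s)}$ have $L^2$ norm at most $\sqrt2$. Combine (9) with Cauchy–Schwarz and $|\log x-\log y|\le|x-y|(1/x+1/y)$ to obtain

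$$\mathbb E|\Lambda_+(s)-\Lambda(s)|\le4\sqrt\tau.\tag{10}$$

**Step 2: averaging is Gaussian smoothing.** Condition on $\mathcal F$, and let $\pi$ be the posterior of $U$. The new data enter the posterior only through

$$y'=(Y_{\lambda+\tau}-Y_\lambda)/\tau=U+\xi,\qquad\xi\sim\mathcal N(0,\Gamma'),\quad\Gamma'=\Gamma/\tau.$$

Define

$$\mathcal Z(y)=\int e^{y^\top\Gamma'^{-1}u-u^\top\Gamma'^{-1}u/2}\,\pi(du),\qquad\ell(\xi)=\int\log\mathcal Z(u+\xi)\,\pi(du).$$

Bayes' rule gives $\Lambda_+(s)=\log\mathcal Z(y'+s\Gamma'X)-\log\mathcal Z(y')$. Hence $\mathbb E[\Lambda_+(s)\mid\mathcal F,X]=H(sX)$, where a Gaussian change of measure gives

$$H(x)=\mathbb E_\xi\big[\ell(\xi+\Gamma'x)-\ell(\xi)\big]=\mathbb E_\xi\big[(\ell-\mathbb E_\xi\ell)\,\mathcal E_x\big],\qquad\mathcal E_x=e^{\langle x,\xi\rangle-x^\top\Gamma'x/2}.$$

The gradient of $\ell$ is $\Gamma'^{-1}$ applied to a vector in the unit ball. The Gaussian Poincaré inequality therefore yields

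$$\operatorname{Var}_\xi\ell\le\mathbb E_\xi[\nabla\ell^\top\Gamma'\nabla\ell]\le\|\Gamma'^{-1}\|_{\rm op}\le r^2.$$

**Step 3: the smoothed function is nearly polynomial.** Let $\mathcal E_x^{(j)}$ be the degree-$j$ Hermite component of $\mathcal E_x$. It is homogeneous of degree $j$ in $x$, and

$$\mathbb E_\xi\big[\mathcal E_x^{(j)}\mathcal E_{x'}^{(j)}\big]=(x^\top\Gamma'x')^j/j!.$$

Put $H_j(x)=\mathbb E_\xi[(\ell-\mathbb E_\xi\ell)\mathcal E_x^{(j)}]$, $k=\lceil6/\eta\rceil$ and $H_{\ge k}=H-\sum_{j<k}H_j$. Let

$$\Omega=\{x:\|\Gamma'x\|\le r^{-\eta/2}\}.$$

This set is bounded, and Markov's inequality gives $P(\Omega^c)\le r^{-\eta}\log^2r$.

Fix $|s|\le s_0$ and take $\psi(x)=\mathbf 1_\Omega(x)\operatorname{sign}H_{\ge k}(sx)$. Exchanging expectations and applying Cauchy–Schwarz in $\xi$ gives

$$\begin{aligned}\big(\mathbb E_X[\mathbf 1_\Omega|H_{\ge k}(sX)|]\big)^2&\le r^2\sum_{j\ge k}\frac{s^{2j}}{j!}\,\mathbb E_{X,X'}\big[\psi(X)\psi(X')(X^\top\Gamma'X')^j\big]\\&\le r^2\sum_{j\ge k}\frac{(s^2bj\,r^{-\eta/2})^j}{j!}\le r^2\sum_{j\ge k}\Big(\frac{r^{-\eta/2}}2\Big)^j\le\frac1r.\end{aligned}$$

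The second inequality applies Assumption 1 with $w=\Gamma'X'$ and $X'\in\Omega$. Together with (10), this shows that for all $|s|\le s_0$,

$$\mathbb E\Big[\mathbf 1_\Omega(X)\Big|\Lambda(s)-\sum_{j<k}s^jH_j(X)\Big|\Big]\le4\sqrt\tau+r^{-1/2}.\tag{11}$$

**Step 4: polynomial implies Gaussian.** For a law $\nu$ on $\mathbb R$, let $\Delta(\nu)$ be the $L^1[-s_0,s_0]$ distance from its cumulant generating function to the polynomials of degree below $k$. Let $\nu_r$ be the law of $X_U$ given $(\mathcal F,X)$. Integrating (11) over $s$ shows that $\Delta(\nu_r)\to0$ in probability.

With probability at least $1-2/D$, $\nu_r$ lies in the weakly compact set $\{\nu:\int e^{2s_0|z|}d\nu\le D\}$. On this set, $\Delta$ and all moments are continuous. If $\Delta(\nu)=0$, analytic continuation shows that the characteristic function of $\nu$ is the exponential of a polynomial. Then $\nu$ is Gaussian, possibly degenerate.

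By compactness, and since $D$ is arbitrary, the difference in Theorem 4 tends to zero in probability. Jensen's inequality and Assumption 1 bound it in $L^4$, so it tends to zero in $L^2$. Every bound depends only on $b,\eta,j$ and $r$, which gives uniformity. □

### A.3 A Reference with a Gaussian Residual

**Proposition 1.** *Suppose Assumption 1 holds, $\|\Gamma\|_F\le r^{-\eta}$ and $n/r\to\infty$. There is a randomized estimator $a$ in the unit ball, using $\hat\mu$ and $n$ pool examples, such that*

$$\sup_{P,\mu}\mathbb E\operatorname{dist}\big(Q_P(a,\mu),\mathcal G\big)\to0.$$

*If the pools satisfy (3) with $L\|\Gamma\|_{\rm op}\to0$, the same holds with $\mathcal G_0$.*

*Proof.* By Lemma 1(i) we may assume $L\le Cr$. Adding $\mathcal N(0,r^{-2}I)$ noise to $\hat\mu$ then preserves the hypotheses, with a smaller $\eta$. So assume $\Gamma\succeq r^{-2}I$.

**Step 1: known pool and prior.** Take $a=m$. This is a randomized function of $\hat\mu$, because $Y_\lambda$ can be simulated as

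$$Y_\lambda=\lambda\hat\mu+\mathcal N(0,\lambda(1-\lambda)\Gamma).\tag{12}$$

Theorem 4 averages over the posterior, whereas we need a statement about the realized $U$. Fix $i\ge0$ and $j\ge1$, and let $\phi=\mathbb E_X[X_m^iX_U^j]$.

Split $[\lambda,\lambda+\tau]$ into $j$ equal intervals. The rescaled increments are $y_l=U+\xi_l$, with independent noises of covariance $j\Gamma/\tau$. Expanding the product and applying Lemma 1(ii) shows that $\mathbb E_X[X_m^i\prod_lX_{y_l}]$ estimates $\phi$ with mean squared error at most $C\|\Gamma\|_F/\tau\to0$.

This estimate is $\mathcal F_+$-measurable, so $\phi-\mathbb E[\phi\mid\mathcal F_+]\to0$ in $L^2$. By (9) with $f=X_U^j$ and Cauchy–Schwarz in $X$, also $\mathbb E[\phi\mid\mathcal F_+]-\mathbb E[\phi\mid\mathcal F]\to0$ in $L^2$. The binomial theorem and Theorem 4 now give

$$\mathbb E_X[X_m^iX_{U-m}^j]-\mathbb E_X\big[X_m^i(X^\top\Sigma X)^{j/2}\big]\mathbb EZ^j\to0\quad\text{in }L^2.$$

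By (M), the distance from $Q_P(m,U)$ to the law of $(X_m,(X^\top\Sigma X)^{1/2}Z)$ tends to zero in probability. That law belongs to $\mathcal G$.

For $\mathcal G_0$, use the filtering equation $dm_s=\Sigma_s\Gamma^{-1/2}d\tilde{\mathsf B}_s$. Here $m_s,\Sigma_s$ are the posterior mean and covariance at time $s$, and $\tilde{\mathsf B}$ is the innovation Brownian motion. Itô's isometry gives $\int_0^1\mathbb E\operatorname{tr}(\Sigma_s\Gamma^{-1}\Sigma_s)\,ds\le1$, so $\mathbb E\|\Sigma\|_F^2\le\|\Gamma\|_{\rm op}$. By (3),

$$\mathbb E(X^\top\Sigma X-\operatorname{tr}\Sigma)^2\le L\|\Gamma\|_{\rm op}\to0.$$

We may thus replace $X^\top\Sigma X$ by $\operatorname{tr}\Sigma$, which gives a law in $\mathcal G_0$. In both cases the Bayes risk for the distance loss is at most some $\epsilon_r\to0$, uniformly over $P$ and the prior.

**Step 2: removing the prior.** Fix $P$. The loss is bounded and 1-Lipschitz in $\mu$, and the law of $\hat\mu$ is uniformly continuous in $\mu$ in total variation. So there is a finite net of the unit ball on which every estimator's maximum risk is within $1/r$ of its supremum over the ball.

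The risk vectors of randomized estimators on this net form a convex set. For every prior on the net, some such vector has average at most $\epsilon_r$. By the separating hyperplane theorem, some vector has all coordinates at most $\epsilon_r+1/r$. Its estimator has risk at most $\epsilon_r+2/r$ for every $\mu$.

**Step 3: removing knowledge of $P$.** Define

$$\operatorname{cf}(P,P')=\sup_{\|w\|\le1}\big|\mathbb E_Pe^{\mathrm iX_w}-\mathbb E_{P'}e^{\mathrm iX_w}\big|.$$

For fixed $r$, the class of pools is tight, so it has a finite $1/r$-net in this distance. Let $\hat P$ be the net point closest to the empirical law $P_n$.

Symmetrization and the Rademacher contraction inequality, applied to $\sin$ and $\cos-1$, give $\mathbb E\operatorname{cf}(P_n,P)\le8\sqrt{r/n}$. Hence $\operatorname{cf}(\hat P,P)\to0$ in probability, uniformly in $P$.

The characteristic functions of $Q_P(a,\mu)$ and $Q_{\hat P}(a,\mu)$ differ by at most $\operatorname{cf}(\hat P,P)$ on $[-1/3,1/3]^2$. Members of the compact set $\mathcal Q$ are determined by their characteristic functions on that square. Therefore

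$$\sup_{a,\mu}\operatorname{dist}\big(Q_P(a,\mu),Q_{\hat P}(a,\mu)\big)\to0\quad\text{in probability}.$$

Since $\hat P$ is independent of $\hat\mu$, the estimator from Step 2 for $\hat P$ has the required property. □

### A.4 From Residuals to Selection Gain

**Proposition 2.** *Fix $\varepsilon>0$. Let $a$ be a random vector in the unit ball, independent of $N-o(N)$ candidates, and select among those candidates by (7). There is $\delta>0$, depending only on $F,b,\alpha,\varepsilon$ and, in (i), on $\theta$, such that the following hold.*

*(i) In the setting of Theorem 1(a), define $h$ by (6), with an independent $y$ and $t'/t\to1$. If*

$$\limsup\Pr\big(\operatorname{dist}(Q_P(a,\mu),\mathcal G_0)>\delta\big)\le\delta,$$

*then the lower limit of the gain is at least $G(F\ominus q^\star)-\varepsilon$.*

*(ii) Under Assumption 1, take $h=a$. If the same condition holds with $\mathcal G$, then the lower limit of the gain is at least $\rho^\circ(F)G(F)-\varepsilon$.*

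*Proof.* **Step 1: limiting scores.** First let $a$ be deterministic. Pass to a subsequence along which $Q_P(a,\mu)\to Q=\operatorname{Law}(A,W)$. Then $A+W\sim F$, and $w=\mu-a$ satisfies $\|w\|^2\to q:=\mathbb EW^2$.

In case (i), write $y=\mu+g/\sqrt{t'}$ with $g\sim\mathcal N(0,I)$. Before clipping, $\hat q$ has mean $\|w\|^2$ and variance $4\|w\|^2/t'+2r/t'^2\to0$. Thus $\hat q\to q$ in probability. Moreover,

$$\operatorname{Law}_X(X_a,X_w,X_g/\sqrt r)\to\operatorname{Law}(A,W,Z')\quad\text{in probability}.\tag{13}$$

Indeed, $\operatorname{Var}(\|X\|^2/r)\le L/r\to0$, which proves (13) after averaging over $g$. For bounded 1-Lipschitz $f$, the map $g\mapsto\mathbb E_Xf(X_a,X_w,X_g/\sqrt r)$ is $r^{-1/2}$-Lipschitz. Its variance is therefore at most $1/r$, which proves (13).

Consequently the law of $(X_h,X_\mu)$ converges in probability to that of $(V,A+W)$, where

$$V=A+\frac{\theta q}{1+\theta q}W+\frac{q\sqrt\theta}{1+\theta q}Z'.$$

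In case (ii), the same holds with $V=A$.

**Step 2: limiting gain.** The variable $V+\zeta Z$ has a positive continuous density. Let $c$ be its upper $\alpha$-quantile. Given $h$, the candidates are i.i.d., so the selection threshold converges to $c$. The law of large numbers, with the $L^2$ bound from (8), shows that the gain converges to

$$\Phi(Q)=\alpha^{-1}\mathbb E\big[(A+W)\mathbf 1\{V+\zeta Z>c\}\big].$$

The positive density and uniform integrability also make $\Phi$ continuous on $\mathcal Q$. Whenever $\mathbb E[A+W\mid V]=V$, we have

$$\Phi(Q)\ge G(V+\zeta Z)-\zeta/\alpha\ge G(V)-\varepsilon/3.$$

**Step 3: Gaussian residuals.** In case (i), suppose $Q\in\mathcal G_0$. Then $W\sim\mathcal N(0,q)$ is independent of $A$, so $q\le q_F$. By Gaussian regression, $A+W-V$ is centered Gaussian with variance $q/(1+\theta q)\le q^\star$ and is independent of $V$. Hence $\mathbb E[A+W\mid V]=V$ and

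$$G(V)=G\Big(F\ominus\frac q{1+\theta q}\Big)\ge G(F\ominus q^\star).$$

In case (ii), $Q\in\mathcal G$ implies $\mathbb E[A+W\mid A]=A$ and $G(A)\ge\rho^\circ(F)G(F)$.

**Step 4: approximate residuals.** The set $\{Q\in\mathcal Q:A+W\sim F\}$ is compact. For small $\delta$, the lower bounds on $\Phi$ therefore persist, with a further loss of $\varepsilon/3$, within distance $\delta$ of $\mathcal G_0$ or $\mathcal G$ respectively.

Steps 1 and 2 apply to every deterministic sequence of vectors $a$. So the resulting bound on the conditional gain holds asymptotically and uniformly over all $a$ within that distance. For any other $a$, (8) bounds the conditional gain in absolute value by $\sqrt{N/K}$. Taking $\delta\le\varepsilon\sqrt\alpha/6$ makes these vectors cost at most $\varepsilon/3$. □

**Proof of Theorems 1(a) and 2(a).** Reserve $n=\lceil\sqrt{Nr}\rceil$ pool examples, so that $n/r\to\infty$ and $n/N\to0$. Propositions 1 and 2(ii) give Theorem 2(a).

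For Theorem 1(a), let $\kappa=\max\{r^{-\eta/2},\sqrt{L/t}\}\to0$. Using (12), split $\hat\mu$ into the independent observations $Y_\kappa/\kappa$ and $y=(\hat\mu-Y_\kappa)/(1-\kappa)$. The first has covariance $\Gamma_1=I/(\kappa t)$, with $\|\Gamma_1\|_F\le r^{-\eta/2}$ and $L\|\Gamma_1\|_{\rm op}\to0$. Apply Proposition 1 to it, and then Proposition 2(i) with $t'=(1-\kappa)t$.

Finally, the standard rule ranks by $\sqrt{t/r}\,X_\mu+X_g/\sqrt r$ for a standard Gaussian vector $g$. If $\theta=0$, (13) shows that this score is asymptotically normal and independent of $X_\mu$. As in Step 2, the gain tends to zero. □

### A.5 Lower Bounds

Put a prior on $\mu$, and let $\bar\mu=\mathbb E[\mu\mid\hat\mu]$. The sample mean is sufficient and the pool is independent of $(\mu,\hat\mu)$. So the prior-averaged gain of any selector equals

$$\mathbb E\,K^{-1}\sum_{i\in S}\langle x_i,\bar\mu\rangle.\tag{14}$$

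Some target has gain at most this average. All targets used below have score law exactly $F$, and hence the same oracle gain.

**Proof of Theorems 1(b) and 2(b).** Let $A+RZ\sim F$, and put $a_0^2=\mathbb EA^2$ and $q=\mathbb ER^2$. Take

$$X=(A/a_0,\ Rg/\sqrt q),\qquad\mu=(a_0,\ \sqrt q\,\omega),$$

where $g\sim\mathcal N(0,I_{r-1})$ and $\omega$ is uniform on the unit sphere. If $a_0=0$, use an independent standard normal as the first coordinate of $X$. If $q=0$, replace $R/\sqrt q$ by 1.

Then $\|\mu\|\le1$, and $X_\mu\sim F$ for every $\omega$. The pool is centered and isotropic. It is sub-exponential because $A$ is a conditional expectation of $A+RZ$, so both $A$ and $RZ$ inherit the moment bounds of $F$. If $R$ is constant, the coordinates are independent and $L=O(1)$.

Let $y$ consist of the last $r-1$ coordinates of $\hat\mu$. By the law of large numbers,

$$\langle\omega,y/\|y\|\rangle\to\beta:=\sqrt{\theta q/(1+\theta q)}\quad\text{in }L^1.$$

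Rotational symmetry gives $\mathbb E[\omega\mid\hat\mu]=\beta_r\,y/\|y\|$, where $\beta_r=\mathbb E[\langle\omega,y/\|y\|\rangle\mid y]\to\beta$ in $L^1$. Given $\hat\mu$, the scores $\langle x_i,\bar\mu\rangle$ are i.i.d. copies of $A+\beta_rRZ$. By (2) and the first inequality in (8), the upper limit of (14) is at most $G(A+\beta RZ)$.

For $\theta=0$, this proves Theorem 2(b). For Theorem 1(b), take $A\sim F\ominus q_F$ and $R=\sqrt{q_F}$. Then $\beta^2q_F=q_F-q^\star$, so $A+\beta RZ\sim F\ominus q^\star$. □

**Proof of Theorem 3.** The pool is centered and isotropic for the Frobenius inner product. Gaussian polynomials of degree two satisfy $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$ for $p\ge2$ (Janson, 1997), so $b=1$.

To check (3), view $B$ as a four-index tensor and set $\tilde B_{il}=\sum_jB_{ijjl}$, so that $\|\tilde B\|_F^2\le d\|B\|_F^2$. Wick's product formula gives

$$X^\top BX=\operatorname{tr}B+2I_2(\tilde B)+\tfrac12I_4(B).$$

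Here $I_j$ is the degree-$j$ Wick polynomial with the given coefficients. These are orthogonal across degrees and satisfy $\mathbb EI_j(\cdot)^2\le j!\|\cdot\|_F^2$. Thus $L=8d+6$ is valid.

The score is distributed as $(Z^2-1)/\sqrt2$. It is bounded below, so $\rho^\star=\rho^\circ=1$.

The impossibility claim is a standard second-moment computation for spiked matrices (see Perry et al., 2018). Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, and let $O=\langle u,u'\rangle^2$ for an independent copy $u'$. Let $\mathbb E_0$ denote expectation under $\hat\mu\sim\mathcal N(0,I/t)$. Then

$$\mathbb E\|\bar\mu\|=\mathbb E_0\big\|\mathbb E_\mu[\mu\,e^{t\langle\hat\mu,\mu\rangle-t/2}]\big\|\le\big(\mathbb E[Oe^{tO}]\big)^{1/2}.$$

The variable $\langle u,u'\rangle$ is an average of $d$ random signs, and $t\le d/5$. Hence $\mathbb EO^2\le3/d^2$ and

$$\mathbb Ee^{2tO}=\mathbb Ee^{2\sqrt t\langle u,u'\rangle Z}\le\mathbb Ee^{2tZ^2/d}\le\sqrt5.$$

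Cauchy–Schwarz gives $\mathbb E\|\bar\mu\|\to0$. By the second inequality in (8), expression (14) is at most $\sqrt{N/K}\,\mathbb E\|\bar\mu\|\to0$. □

### A.6 Proof of Theorem 5

Fix $k$ and $T$. Give the denoising stage fractions of the pool and validation set that vanish slowly enough for the hypotheses to hold for its share. In Steps 1 to 3, $n$ and $t$ denote the pool size and precision of that share.

**Step 1: the Stein defect.** Condition on the current $a$, and let $w=\mu-a$. For $j\ge1$, put $\psi=X_a^iX_w^{j-1}$ and $c=\mathbb E_X\psi$. For $j=0$, put $c=0$. Define

$$z_{ij}=\mathbb E_X[XX_a^iX_w^j]-jcw,\qquad D_{ij}=\langle z_{ij},w\rangle.$$

Isotropy gives $\|\mathbb E_X[Xf]\|\le\|f\|_{L^2}$, so $\|z_{ij}\|\le C$. Choose $\gamma=\gamma(k,b)>0$ such that $\gamma\sum_{i,j}\|z_{ij}\|^2\le1$ always holds. With $(A,W)\sim Q_P(a,\mu)$,

$$D_{ij}=\mathbb E[A^iW^{j+1}]-j\,\mathbb E[W^2]\,\mathbb E[A^iW^{j-1}].$$

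These are continuous functions on $\mathcal Q$. If they vanish for all $i,j$, induction on $j$ shows that $(A,W)$ has the moments of $(A,(\mathbb EW^2)^{1/2}Z)$. Its law then lies in $\mathcal G_0$.

Take $\delta$ from Proposition 2(i). By compactness, we can choose $k$ and $\delta'>0$ such that, on $\mathcal Q$,

$$\sum_{i+j\le k}D_{ij}^2\le\delta'\quad\Longrightarrow\quad\operatorname{dist}(Q,\mathcal G_0)\le\delta.\tag{15}$$

**Step 2: consistency of (5).** Write $e_l=w+\xi_l$. The noises are independent and centered, with covariance $\Gamma_*\preceq(C/t)I$. Thus $\|\Gamma_*\|_F\le C\sqrt r/t\to0$ and $\mathbb E\|e_l\|^2\le C(1+r/t)$.

By Hölder's inequality, replacing $\hat{\mathbb E}$ with $\mathbb E_X$ in (5) has mean squared cost at most

$$\frac{Cr}n\prod_{l=1}^j\mathbb E\|e_l\|^2\le\frac{Cr(1+r/t)^k}n\to0.$$

This settles $j=0$. For $j\ge1$, make the replacement and expand the first term of (5) in the noises. By Lemma 1(ii), the terms with at least two noise factors have mean square at most $Cr^{3/2}/t^2\to0$.

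The term linear in $\xi_l$ is $c\xi_l+B\xi_l$, where $B=\mathbb E_X[(XX^\top-I)\psi]$. By (3),

$$\|B\|_F^2=\operatorname{Cov}(X^\top BX,\psi)\le\sqrt L\,\|B\|_F\|\psi\|_{L^2}.$$

So $\mathbb E\|B\xi_l\|^2\le CL/t\to0$. Up to an error vanishing in $L^2$, the first term of (5) is therefore

$$\mathbb E_X[XX_a^iX_w^j]+c\sum_{l=1}^j\xi_l.$$

In the second term, the coefficient $\hat c_l$ of $e_l$ is independent of $e_l$. Lemma 1(ii) gives $\mathbb E(\hat c_l-c)^2\le C\sqrt r/t$, so

$$\mathbb E\|(\hat c_l-c)e_l\|^2\le C(\sqrt r/t)(1+r/t)\to0.$$

The second term is thus $jcw+c\sum_l\xi_l$, up to a vanishing error. The sums of noises cancel, and $\hat z_{ij}-z_{ij}\to0$ in $L^2$, uniformly in $a$.

**Step 3: descent.** Given $\hat z_{ij}$, the variance of $\langle\hat z_{ij},\xi_0\rangle$ is at most $C\|\hat z_{ij}\|^2/t$. Hence $\langle\hat z_{ij},e_0\rangle=D_{ij}+o_P(1)$. Projection onto the unit ball does not increase the distance to $\mu$. By Cauchy–Schwarz and the choice of $\gamma$, the next residual satisfies

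$$\|w_+\|^2\le\Big\|w-\gamma\sum_{i,j}D_{ij}z_{ij}\Big\|^2+o_P(1)\le\|w\|^2-\gamma\sum_{i,j}D_{ij}^2+o_P(1).$$

The quantities $\|w\|$, $\|w_+\|$ and $D_{ij}$ are bounded, so the inequality holds in expectation with an $o(1)$ error. Summing over the $T$ rounds shows that the returned vector satisfies

$$\mathbb E\sum_{i+j\le k}D_{ij}^2\le\frac1{\gamma T}+o(1).$$

**Step 4: conclusion.** Take $T\ge1/(\gamma\delta\delta')$. Markov's inequality and (15) verify the hypothesis of Proposition 2(i), which gives the retention bound. Each data vector enters a bounded number of inner products and vector sums, and the top $K$ scores can be found in linear time. □

## B LIMITATIONS

The results concern first-order utility. They do not describe multi-step training or explain why selection sometimes falls below random. They are asymptotic: the compactness arguments give no explicit rates or values of $k$ and $T$, and we have not tested PARD on language models.

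We assume that the pool's mean and covariance, the validation noise covariance, and a bound on $\|\mu\|$ are known. Formula (4) is a worst case over pools with a given score law, so particular pools may allow more. Finally, we do not know whether a polynomial-time algorithm attains (4) on all such pools for validation sizes between $r^{1/2+\eta}$ and $r^{3/4}$.
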